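# Horizon-Free Guarantees for Linear-Complexity Co-Optimization of Storage and Flexible Demand under Markovian Renewables

Claude

*Autonomous unpublished manuscript*

**Abstract**—A prosumer under net energy metering schedules lossy storage and flexible demands with concave utilities against Markovian renewables of known law. The myopic co-optimization of Alahmed, Tong and Zhao does this in closed form, but their guarantee requires that the state-of-charge limits be unreachable. We remove that requirement by computing the salvage values in one backward pass. Performance is measured by the value of storage, the expected surplus above that with idle batteries. For one battery that starts half full, $m$ salvage values per interval and Markov state secure a fraction $\alpha_m=1-O(m^{-1/2})$ of the optimum, with $\alpha_1=1/3$. This fraction does not depend on the horizon, the chain, the tariff or the battery. For finite chains, it gives an approximation scheme that is linear in both the horizon and the number of devices. For any number of half-full batteries behind one meter, one salvage value per battery secures $1/3$ of the best policy without battery-to-battery transfers. It also secures $1/(4\Delta+7)$ of the unrestricted optimum, where $\Delta$ bounds the ratios among charging times and among discharging times. Other initial charges cost an additive term independent of the horizon.

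**Index Terms**—Approximation algorithms, battery storage, dynamic programming, flexible demands, Markov decision process, net energy metering.

## I. Introduction

A battery behind the meter (BTM) couples every consumption decision of a prosumer to the renewable generation still to come. The resulting stochastic dynamic program has a continuous state of charge (SoC) for each battery, and its exact solution is costly for a home and out of reach for a large energy community.

Alahmed, Tong and Zhao [1] asked whether this co-optimization of distributed energy resources (DER) can be carried out at a cost linear in the number of devices $K$ and the horizon $T$. Their myopic co-optimization (MCO) prices stored energy at a constant salvage value $\gamma$ and clips the resulting action at the SoC limits. They prove it optimal when the battery can neither fill nor empty within the horizon. That condition needs a capacity proportional to $T$, whereas a home battery may fill and empty every day.

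This paper shows that linear complexity is compatible with near-optimality however often the limits bind. The real-time controller keeps its myopic form. The change is in how the salvage values are chosen.

### A. Related Work

*Approximation schemes.* Fully polynomial schemes are known for convex dynamic programs with a scalar state and stagewise independent noise [3], including storage problems [4]. They divide the error budget among the stages, so the number of breakpoints grows with $T$. Their dependence on the accuracy is better than ours.

Dynamic programming with linear interpolation, which we use for one battery, is classical. So is its interpretation as random rounding [5]. Square-root rates are familiar for monotone schemes [6], with additive errors that depend on the horizon and the data. To our knowledge, no relative error bound depending only on the grid size was known.

*Storage control.* Lyapunov methods give additive bounds for single and networked storage [7], [8]. The Markov bound in [7] assumes ergodicity. Heterogeneous fleets are studied in [9], and bids with one price per SoC segment in [10].

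*Revenue management and trading.* Rusmevichientong, Sumida and Topaloglu [11] obtain constant factors from backward recursions for affine value functions. Jiang [12] does so for selling a fixed inventory under Markovian arrivals. Our fleet recursion adapts their idea to resources that are both bought and sold.

A factor of 3 arises in the trading prophet inequality of Azar, Buchbinder, Levin and Vardi [14], and capacity constraints are studied in [15], [16]. These works assume independent prices. Lemma 2 below is a two-sided contention resolution scheme in the tradition of Alaei [13]. Steering inventory through prescribed distributions is also the method of [16], and we claim no priority for that device. Here it is applied to rounding error along the optimal trajectory, which is why independence is not needed.

### B. Summary of Results and Contributions

Throughout, utilities are concave and the law of the renewables is known. The fractions below are for half-full initial SoC.

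1. **One battery.** The policy with $m$ salvage values has a closed form (Theorem 1). It earns a fraction $\alpha_m=1-O(m^{-1/2})$ of the optimal value of storage (Theorem 2). No mixing or stationarity is assumed. On a finite chain, a $(1-\varepsilon)$-optimal policy is computed in time linear in $K$, $T$ and $\varepsilon^{-2}$ (Corollary 1).
2. **Many batteries.** One salvage value per battery earns $1/3$ of the optimum without battery-to-battery transfers, and $1/(4\Delta+7)$ of the unrestricted optimum (Theorem 3). Neither fraction depends on the number, sizes or efficiencies of the batteries.
3. **Limits.** With ties resolved toward the smallest move, $1/3$ is best possible for single salvage values that share the period of the data. The order $m^{-1/2}$ is exact for our recursion. The order $1/\Delta$ is best possible for policies without transfers (Theorem 4).

### C. Mathematical Notations and Paper Organization

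Vectors are in boldface. We write $[x]^+=\max\{x,0\}$, $[x]^-=[-x]^+$, and $[x]_a^b=\min\{\max\{x,a\},b\}$. Sec. II states the model. Secs. III and IV treat one battery and many batteries. Sec. V gives the limits, and Sec. VI concludes. Proofs are in Appendix B.

## II. Co-optimization Problem Formulation

### A. BTM DER and Tariff Models

Let $(\omega_t)$ be an exogenous Markov chain, possibly time-inhomogeneous, with a given initial state. The prosumer observes $\omega_t$ before acting in interval $t=0,\dots,T-1$. It determines the generation $g_t\ge0$, the utilities and the tariff, all measurably. The model of [1] has $\omega_t=g_t$, but $\omega_t$ may also contain forecasts or the whole history. We write $\mathbb E_t$ for expectation given $\omega_t$ and usually suppress this argument.

Device $k$ consumes $d_k\in[0,\bar d_k]$ with a continuous concave utility $U_{tk}$. Under net energy metering (NEM), a net consumption $z$ costs
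$$P_t(z)=\pi_t^+[z]^+-\pi_t^-[z]^-,\qquad 0\le\pi_t^-\le\pi_t^+\le\bar\pi .$$

The battery has capacity $B$ and efficiencies $\tau,\rho\in(0,1]$. An input $e\in[-\underline e,\bar e]$ changes its SoC $s\in[0,B]$ by
$$x(e)=\tau[e]^+-[e]^-/\rho\ \in\ X:=[-\underline e/\rho,\ \tau\bar e].$$
Energy left at time $T$ is worth $\gamma\in[0,\bar\pi]$ per unit.

### B. Consumption and Storage Co-optimization

Given $e$, the best consumption is the storage-free optimum of [2] at generation $g_t-e$. Define
$$Q_t(y)=\max_{\boldsymbol d}\Big\{\sum_kU_{tk}(d_k)-P_t(\boldsymbol 1^\top\boldsymbol d-y)\Big\},\qquad H_t(e)=Q_t(g_t-e)-Q_t(g_t).$$
The function $H_t$ is concave, vanishes at $0$, and has slopes in $[-\pi_t^+,-\pi_t^-]$. In terms of the SoC change, put
$$h_t(x)=H_t\big([x]^+/\tau-\rho[x]^-\big),\qquad r_t(x)=h_t(x)+\gamma x .$$
Both functions are concave, since $H_t$ is nonincreasing and its argument is convex in $x$.

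The *value of storage* under a causal policy $\mu$ started at SoC $s$ is
$$J^\mu(s)=\mathbb E\sum_{t=0}^{T-1}r_t(s_{t+1}-s_t),\qquad J^*(s)=\sup_\mu J^\mu(s).\tag{1}$$
This is the objective of [1] minus the optimal surplus with an idle battery. When that surplus is nonnegative, a fraction of $J^*$ implies at least the same fraction of the total surplus.

## III. Linear-Complexity Co-optimization with Binding SoC Limits

Divide $[0,B]$ into $m$ segments at the points $b_j=jB/m$. For a function $W$ on $[0,B]$, let
$$(\mathcal T_tW)(s)=\max\{r_t(x)+W(s+x):\ x\in X,\ 0\le s+x\le B\}.\tag{2}$$
Starting from $v_T=0$, compute backward
$$W_t=\mathbb E_t v_{t+1},\qquad v_t=\text{the linear interpolant of }\mathcal T_tW_t\text{ at }b_0,\dots,b_m.\tag{3}$$
The salvage value of segment $j$ is $\gamma_{tj}=\gamma+\frac mB\big(W_t(b_j)-W_t(b_{j-1})\big)$.

The policy MCO($m$) takes any maximizer in (2) with $W=W_t$ and $s=s_t$. We denote its value by $J^m$. For $m=1$, it solves the myopic program of [1] with $\gamma_{t1}$ in place of $\gamma$.

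### A. Myopic Co-optimization Scheduling

Let $f_t(\lambda)$ be the total demand at price $\lambda$, that is, the sum over $k$ of maximizers of $U_{tk}(d)-\lambda d$. Set $y_t(\lambda)=g_t-f_t(\lambda)$ for $\lambda\in[\pi_t^-,\pi_t^+]$. Set $y_t=+\infty$ above this interval and $y_t=-\infty$ below it.

**Theorem 1** (Closed-form scheduling). *The salvage values satisfy $\bar\pi\ge\gamma_{t1}\ge\dots\ge\gamma_{tm}\ge0$. Put*
$$e_{tj}=\big[y_t(\tau\gamma_{tj})\big]_0^{\bar e}+\big[y_t(\gamma_{tj}/\rho)\big]_{-\underline e}^{0}.$$
*Then a maximizer in (2) leads to*
$$s_{t+1}=\sum_{j=1}^m\big[s_t+x(e_{tj})-b_{j-1}\big]_0^{B/m}.\tag{4}$$

*Proof.* See Appendix B.

Each $e_{tj}$ is the threshold schedule of [1] before clipping, extended to salvage values at which the battery trades with the grid.

### B. Near-Optimality of the MCO Algorithm

Let $Z$ be Poisson with mean $m$, and define
$$\kappa_m=\frac{\Pr(Z\le m)}{m\Pr(Z=m)},\qquad \alpha_m=\frac1{1+\kappa_m}.$$

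**Theorem 2** (Horizon-free guarantee). *For every instance of Sec. II and every $m\ge1$,*
$$J^m(B/2)\ \ge\ v_0(B/2)\ \ge\ \alpha_mJ^*(B/2),\qquad \kappa_m\le\frac{1.26}{\sqrt m}+\frac2m .$$
*For any initial SoC $s$,*
$$J^m(s)\ge\alpha_mJ^*(s)-(1-\alpha_m)\,\bar\pi\,|s-B/2| .\tag{5}$$
*If $\sigma=\min\{s,B-s\}/B$ is positive, then also*
$$J^m(s)\ge\frac{J^*(s)}{1+\kappa_m/(2\sigma)} .\tag{6}$$

*Proof.* See Appendix B.

| $m$ | 1 | 2 | 3 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|
| $\alpha_m$ | 1/3 | 4/9 | 27/53 | 0.682 | 0.883 | 0.961 |

To see why the horizon drops out, note that (3) values a battery whose SoC is randomly rounded to the grid after every move. If that battery copied the optimal moves, its rounding errors would accumulate. It can instead scale each move by a factor in $[0,1]$ that depends on its current position. Suitable factors hold its SoC in a prescribed distribution determined by the optimal SoC, and they average exactly $\alpha_m$. By concavity, it then collects at least $\alpha_m$ times each optimal reward. The only randomness being controlled is the rounding, so the law of the renewables plays no role.

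### C. Implementation Complexity and Decentralization

As in [1], we count $O(K)$ operations for evaluating the utilities, $f_t$, or its inverse. For quadratic utilities this is a count of arithmetic operations [17]. Suppose that the chain has at most $S$ states and $L$ possible transitions per interval.

**Corollary 1** (Linear-complexity approximation scheme). *Let $\varepsilon\in(0,1)$, $\sigma>0$ and $m=\lceil 1/(2\sigma^2\varepsilon^2)\rceil$. Then $J^m(s)\ge(1-\varepsilon)J^*(s)$. The backward pass takes $O(mT(KS+L))$ operations, and each real-time decision takes $O(K\log 2m)$.*

Once the battery has acted, broadcasting $g_t-e_t$ lets every device set its consumption as in [1]. For periodic data, one table of salvage values serves all horizons.

**Corollary 2** (Periodic salvage values). *Suppose that the chain is finite and that its transitions and all data are periodic in $t$. There are salvage values of the same period whose myopic policy earns at least $\alpha_mJ^*(s)-3\bar\pi B$ for all $s$ and $T$.*

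*Proofs.* See Appendix B.

## IV. Co-optimization of Many Batteries

Now let $N$ batteries share the meter, with parameters $B_i,\tau_i,\rho_i$ and positive limits $\bar e_i,\underline e_i$. We may assume $\tau_i\bar e_i\le B_i$ and $\underline e_i\le\rho_iB_i$, since larger actions are never feasible. Let $\Delta$ be the larger of two numbers: the maximal ratio between the charging times $B_i/(\tau_i\bar e_i)$, and the maximal ratio between the discharging times $\rho_iB_i/\underline e_i$.

For a vector $\boldsymbol\nu$ of salvage values, put
$$M_t(\boldsymbol e;\boldsymbol\nu)=H_t(\boldsymbol 1^\top\boldsymbol e)+\sum_i\nu_i\,x_i(e_i).$$
The value of storage is $\mathbb E\sum_tM_t(\boldsymbol e_t;\gamma\boldsymbol 1)$. An action is *one-directional* if $\boldsymbol e\succeq\boldsymbol0$ or $\boldsymbol e\preceq\boldsymbol0$, so that no battery charges another. Let $J^\circ$ be the optimum over policies with one-directional actions, and $J^*$ the unrestricted optimum.

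Start from $\boldsymbol p_T=\boldsymbol\gamma_T=\gamma\boldsymbol 1$. For $t=T-1,\dots,0$, do the following in each state.

1. Set $\boldsymbol\gamma_t=\mathbb E_t\boldsymbol p_{t+1}$.
2. Maximize $M_t(\cdot;\boldsymbol\gamma_t)$ over one-directional actions within the power limits, ignoring the SoC. Call the maximizer $\boldsymbol e^\circ$ and the maximum $\Phi_t$.
3. If $\boldsymbol e^\circ=\boldsymbol0$, set $\boldsymbol p_t=\boldsymbol\gamma_t$. Otherwise set
$$\lambda^\circ=-\frac{H_t(\boldsymbol 1^\top\boldsymbol e^\circ)}{\boldsymbol 1^\top\boldsymbol e^\circ},\qquad \phi_i=\gamma_{ti}x_i(e_i^\circ)-\lambda^\circ e_i^\circ,\qquad p_{ti}=\gamma_{ti}-\operatorname{sign}(e_i^\circ)\frac{\phi_i}{B_i}.\tag{7}$$

In real time, the *fleet MCO* maximizes $M_t(\cdot;\boldsymbol\gamma_t)$ over feasible one-directional actions. Let $J^{\rm F}$ be its value.

**Theorem 3** (Any number of batteries). *If every battery starts half full, then*
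$$J^{\rm F}\ge\frac{J^\circ}{3}\qquad\text{and}\qquad J^{\rm F}\ge\frac{J^*}{4\Delta+7}.$$
*From any other initial state, both bounds hold after subtracting $\bar\pi\sum_iB_i$ on the right.*

*Proof.* See Appendix B.

Each maximization amounts to sorting the batteries by price and bisecting along that order. The backward pass therefore takes $O\big(T((K+N)S\log 2N+NL)\big)$ operations. A dynamic program on a joint grid would have $(m+1)^N$ points per Markov state.

## V. Limits of Myopic Co-optimization

An *$m$-segment rule* solves the myopic program with any nonincreasing salvage values on the $m$ segments, and takes the smallest move among the optimal ones. Parts (a), (b) and (d) below depend on this convention for ties. Theorems 2 and 3 do not.

**Theorem 4** (Limits). *Let $\varepsilon>0$. Each statement holds for some deterministic instance with a flat tariff and lossless storage, half full initially except in (d).*

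- *(a) The data have period 4, and every one-segment rule with salvage values of period 4 earns at most $(1/3+\varepsilon)J^*$ for all large $T$ divisible by 4.*
- *(b) Every $m$-segment rule earns at most $\big(\frac m{m+1}+\varepsilon\big)J^*$.*
- *(c) For even $m$, $J^m\le\big(1-\lfloor\sqrt m/4\rfloor/(2m)\big)J^*$.*
- *(d) The battery starts empty, $J^*>0$, and no $m$-segment rule earns a positive amount.*
- *(e) For any integer $\Delta\ge1$ and two batteries, $J^\circ\le(2/\Delta+\varepsilon)J^*$ over a sufficiently long horizon.*

*Proof.* See Appendix B.

Part (a) and Corollary 2 together show that the long-run worst-case fraction for periodic one-segment rules is exactly $1/3$. The example has three sources of value: cycling the battery, keeping some room when nearly full, and keeping some energy when nearly empty. The optimum collects all three, while such a rule collects one. Part (d) explains why Theorem 2 needs an additive term at the boundary.

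## VI. Conclusion

Binding SoC limits do not prevent near-optimal co-optimization in linear complexity. For one battery, the number of salvage values needed for a given relative accuracy is independent of the horizon and of the renewable process. For a fleet with comparable charging and discharging times, one value per battery secures a constant fraction at any fleet size.

Unlike the original MCO, these policies need the transition law of the renewables. The bounds are worst-case, and we report no simulations. Two gaps remain. The worst-case loss of the best $m$-segment rule is located only between the orders $1/m$ and $1/\sqrt m$. We also do not know whether an efficient policy that transfers energy between batteries can avoid the dependence on $\Delta$.

## Appendix A: Nomenclature

| Symbol | Meaning |
|---|---|
| $\omega_t,\ g_t$ | Markov state and generation |
| $e,\ x,\ s$ | Battery input, SoC change and SoC |
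| $H_t,\ h_t,\ r_t$ | Stage gain in $e$, in $x$, and including terminal salvage |
| $b_j,\ v_t,\ W_t$ | Grid, interpolated value and its expectation |
| $J^*,\ J^\circ$ | Unrestricted and one-directional optima |
| $J^m,\ J^{\rm F}$ | Values of MCO($m$) and of the fleet MCO |

## Appendix B: Preliminaries and Proofs

### A. Preliminary: Lemmas 1–2

Let $\mathcal C$ be the set of concave functions $W$ on $[0,B]$ for which $W(s)+\gamma s$ is nondecreasing and $\bar\pi$-Lipschitz. Each such $W$ is itself $\bar\pi$-Lipschitz.

**Lemma 1.** *If $W\in\mathcal C$, then $\mathcal T_tW\in\mathcal C$ and $\mathcal T_tW\ge W$. Hence $v_t$ and $W_t$ are nonnegative members of $\mathcal C$, and $v_t\le\mathcal T_tW_t$.*

*Proof.* Partial maximization preserves concavity, and $x=0$ gives $\mathcal T_tW\ge W$. Put $\hat W(s)=W(s)+\gamma s$ and
$$\hat V(s)=(\mathcal T_tW)(s)+\gamma s=\max_x\{h_t(x)+\hat W(s+x)\}.$$
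Let $s<s'$.

If $x$ is optimal at $s$, then $\min\{x,B-s'\}$ is feasible at $s'$. It is no larger than $x$ and leads to no lower a SoC. Since $h_t$ is nonincreasing, $\hat V(s')\ge\hat V(s)$.

If $x'$ is optimal at $s'$, then $x=\max\{x',-s\}$ is feasible at $s$. Either $x=x'$ or $x'<x\le0$, so $h_t(x')-h_t(x)\le\bar\pi(x-x')$. Also $\hat W(s'+x')-\hat W(s+x)\le\bar\pi(s'+x'-s-x)$. Adding gives $\hat V(s')-\hat V(s)\le\bar\pi(s'-s)$.

Expectation and interpolation preserve $\mathcal C$ and nonnegativity, and a concave function lies above its interpolant. ∎

**Lemma 2** (Tracking on a grid). *There are probability vectors $q(s)=(q_0(s),\dots,q_m(s))$, for $s\in[0,B]$, with*
$$\sum_jq_j(s)b_j=\bar s:=B/2+\alpha_m(s-B/2)$$
*and the following property. For all $s,s'$, there are a stochastic matrix $\Pi$ and numbers $\theta_j\in[0,1]$ such that*
$$q(s)\Pi=q(s'),\qquad\sum_k\Pi_{jk}b_k=b_j+\theta_j(s'-s),\qquad\sum_jq_j(s)\theta_j=\alpha_m .$$

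*Proof.* Put $\xi=s/B$. Let $Z_1,Z_2$ be independent Poisson variables with means $m\xi$ and $m(1-\xi)$, so that $Z_1+Z_2$ has the law of $Z$. Define
$$F_j=\Pr(Z_1\le j),\qquad G_j=\Pr(Z_2\le m-j).$$
Both are positive for $0\le j\le m$, and $F_{-1}=G_{m+1}=0$. Counting the integers between $Z_1$ and $m-Z_2$ gives
$$\sum_{j=0}^mF_jG_j=\mathbb E[m+1-Z]^+=:C,\qquad\sum_{j=1}^mF_{j-1}G_j=\mathbb E[m-Z]^+=:C'.$$
Neither sum depends on $\xi$. Moreover $C'=m\Pr(Z=m)$ and $C=C'+\Pr(Z\le m)$, so $C'/C=\alpha_m$.

Set $q_j=F_jG_j/C$. Differentiating in $\xi$ gives $\dot F_j=m(F_{j-1}-F_j)$ and $\dot G_j=m(G_j-G_{j+1})$. Hence
$$\dot q_j=\frac mC\,(F_{j-1}G_j-F_jG_{j+1}).\tag{8}$$

For increasing $\xi$, (8) is the forward equation of a birth process on $\{0,\dots,m\}$ with rate $mG_{j+1}/G_j$ at $j$. For decreasing $\xi$, it is the forward equation of a death process with rate $mF_{j-1}/F_j$. All rates lie in $[0,m]$. In both cases their mean under $q$ is $mC'/C=m\alpha_m$.

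Let $\Pi$ be the transition matrix of the appropriate process run from $s/B$ to $s'/B$. Then $q(s)\Pi=q(s')$. From any state, the expected number of jumps lies between $0$ and $m|s'-s|/B$. From the law $q(s)$, it equals $\alpha_m m|s'-s|/B$. Every jump has size $B/m$ and the sign of $s'-s$, which gives the numbers $\theta_j$. For $s'=s$, take $\Pi=I$ and $\theta_j=\alpha_m$.

Finally, the mean of $q(s)$ has slope $\alpha_m$ in $s$, and $q(B/2)$ is symmetric about $B/2$. ∎

### B. Proof of Theorem 1

The ordering of the salvage values follows from Lemma 1.

Write $z=\boldsymbol 1^\top\boldsymbol d+e-g_t$. Maximizing $H_t(e)+\lambda e$ separates into maximizing $\lambda z-P_t(z)$ and each $U_{tk}(d_k)-\lambda d_k$. Thus $y_t(\lambda)$ is a maximizer when it is finite. Otherwise the function increases in the direction of $y_t(\lambda)$.

The two terms of $e_{tj}$ therefore maximize $H_t(e)+\gamma_{tj}x(e)$ on $[0,\bar e]$ and on $[-\underline e,0]$, respectively. Since $y_t$ is nondecreasing, at most one term is nonzero. Hence $x_j:=x(e_{tj})$ maximizes $h_t(x)+\gamma_{tj}x$ on $X$, and $x_1\ge\dots\ge x_m$.

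Let $k$ be the largest $j$ with $s_t+x_j>b_{j-1}$, or $k=0$ if there is none. Then (4) equals $\min\{s_t+x_k,b_k\}$, or $0$ when $k=0$. On segment $j$, the concave objective in (2) is $h_t(x)+\gamma_{tj}x$ plus a constant.

If (4) equals $s_t+x_k$, it is optimal because $\gamma_{tk}-\gamma$ is a supergradient of $W_t$ there. Otherwise it equals $b_k$, and $x_{k+1}\le b_k-s_t\le x_k$ with the convention $x_0=x_{m+1}=0$. This move is feasible. The objective is nondecreasing to its left and nonincreasing to its right, so it is optimal. ∎

### C. Proof of Theorem 2

Along MCO($m$), Lemma 1 gives
$$r_t(s_{t+1}-s_t)+W_t(s_{t+1})=(\mathcal T_tW_t)(s_t)\ge v_t(s_t).$$
Taking expectations and summing yields $J^m(s)\ge v_0(s)$.

Now let $(s_t)$ be the SoC path of any causal policy $\mu$, and put
$$Y_t=\sum_jq_j(s_t)\,v_t(b_j).$$
Apply Lemma 2 to $s_t$ and $s_{t+1}=s_t+x$. The move $\theta_jx$ is feasible at $b_j$, because it lies in $X$ and ends at an average of grid points. By concavity of $r_t$ and $W_t$, and since $r_t(0)=0$,
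$$v_t(b_j)=(\mathcal T_tW_t)(b_j)\ge r_t(\theta_jx)+W_t(b_j+\theta_jx)\ge\theta_jr_t(x)+\sum_k\Pi_{jk}W_t(b_k).$$
Averaging with the weights $q_j(s_t)$ gives
$$Y_t\ge\alpha_mr_t(x)+\sum_kq_k(s_{t+1})W_t(b_k).$$
The SoC $s_{t+1}$ is chosen before $\omega_{t+1}$ is revealed. By the Markov property, the last sum is the conditional expectation of $Y_{t+1}$ given the history. Summing over $t$ gives $Y_0\ge\alpha_mJ^\mu(s)$. Concavity gives $Y_0\le v_0(\bar s)$, so
$$v_0(\bar s)\ge\alpha_mJ^*(s).\tag{9}$$

For $s=B/2$ we have $\bar s=s$, which proves the first claim. Since $v_0$ is $\bar\pi$-Lipschitz and $|\bar s-s|=(1-\alpha_m)|s-B/2|$, (5) follows.

For $0<s\le B/2$, concavity and $v_0(0)\ge0$ give $v_0(s)\ge(s/\bar s)v_0(\bar s)$. Also $\alpha_ms/\bar s=1/(1+\kappa_m/(2\sigma))$. This proves (6), and the case $s\ge B/2$ is symmetric.

Finally,
$$m\kappa_m=\sum_{k=0}^m\prod_{i=0}^{k-1}\Big(1-\frac im\Big)\le2+\sum_{k\ge2}e^{-(k-1)^2/(2m)}\le2+\int_0^\infty e^{-y^2/(2m)}dy\le2+1.26\sqrt m.\qquad∎$$

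### D. Proofs of Corollaries 1 and 2

*Corollary 1.* The chosen $m$ gives $\kappa_m/(2\sigma)\le\varepsilon+\varepsilon^2\le\varepsilon/(1-\varepsilon)$, so (6) applies.

The expectations in (3) cost $O(mL)$ per interval. In each state, the $m$ numbers $x_j$ cost $O(mK)$. The index $k$ in the proof of Theorem 1 is nondecreasing in the SoC, so one scan finds the maximizers at all grid points. Evaluating them costs $O(mK)$. In real time, $k$ is found by bisection. ∎

*Corollary 2.* Consider families $v(\cdot,\omega)\in\mathcal C$ that are linear on each segment and vanish at $s=0$. They form a compact convex set of finite dimension. Running (3) for one period and then subtracting the value at $s=0$ maps this set continuously into itself. By Brouwer's theorem, the map has a fixed point.

Adding a function of $\omega$ to $v_{t+1}$ does not change the slopes of $W_t$ or $v_t$. The fixed point therefore generates periodic salvage values. For any $T$, they arise from (3) with some terminal function satisfying $|v_T|\le\bar\pi B$.

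Repeat the two telescoping sums in the proof of Theorem 2 with this $v_T$. Each loses at most $\bar\pi B$. Passing from $\bar s$ to $s$ loses at most $\bar\pi B/2$. ∎

### E. Proof of Theorem 3

**Step 1: the recursion.** If $\boldsymbol e^\circ=\boldsymbol0$, put $\phi_i=0$. In all cases $\sum_i\phi_i=\Phi_t$. For $\boldsymbol\theta\in[0,1]^N$, the total $\sum_i\theta_ie_i^\circ$ lies between $0$ and $\boldsymbol 1^\top\boldsymbol e^\circ$. Concavity of $H_t$ gives
$$M_t\big((\theta_ie_i^\circ)_i;\boldsymbol\gamma_t\big)\ge\sum_i\theta_i\phi_i .\tag{10}$$
Take one $\theta_i$ equal to $0$ and the others equal to $1$. Optimality of $\boldsymbol e^\circ$ then shows $\phi_i\ge0$. Hence
$$\sum_iB_i|p_{ti}-\gamma_{ti}|=\Phi_t .\tag{11}$$

Recall that $|x_i(e_i^\circ)|\le B_i$. By (7), $p_{ti}\in[\lambda^\circ/\tau_i,\gamma_{ti}]$ for a charging battery, and $p_{ti}\in[\gamma_{ti},\rho_i\lambda^\circ]$ for a discharging one. Since $\lambda^\circ\in[0,\bar\pi]$, all $p_{ti}$ and $\gamma_{ti}$ lie in $[0,\bar\pi]$ by induction.

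**Step 2: the factor 3.** Write $\mathsf DY_t=\mathbb E_tY_{t+1}-Y_t$, $\hat s_{ti}=s_{ti}-B_i/2$ and $\Phi=\mathbb E\sum_t\Phi_t$. Let $\boldsymbol\nu_t$ be any bounded function of $\omega_t$ with $\boldsymbol\nu_T=\gamma\boldsymbol 1$. Summation by parts gives, for every causal policy,
$$J^\mu=(\boldsymbol\nu_0-\gamma\boldsymbol 1)^\top\hat{\boldsymbol s}_0+\mathbb E\sum_{t<T}\Big(M_t(\boldsymbol e_t;\boldsymbol\nu_t)+(\mathsf D\boldsymbol\nu_t)^\top\hat{\boldsymbol s}_{t+1}\Big).\tag{12}$$
Since $\mathsf D\boldsymbol\gamma_t=\mathbb E_t(\boldsymbol\gamma_{t+1}-\boldsymbol p_{t+1})$, the choice $\boldsymbol\nu_t=\boldsymbol\gamma_t$ turns this into
$$J^\mu=(\boldsymbol p_0-\gamma\boldsymbol 1)^\top\hat{\boldsymbol s}_0+\mathbb E\sum_{t<T}\Big(M_t(\boldsymbol e_t;\boldsymbol\gamma_t)+(\boldsymbol\gamma_t-\boldsymbol p_t)^\top\hat{\boldsymbol s}_t\Big).\tag{13}$$
Assume for now that $\hat{\boldsymbol s}_0=\boldsymbol0$.

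Take $\theta_i=1-s_{ti}/B_i$ if $\boldsymbol e^\circ$ charges, and $\theta_i=s_{ti}/B_i$ if it discharges. The action in (10) is then feasible. Moreover, $(\boldsymbol\gamma_t-\boldsymbol p_t)^\top\hat{\boldsymbol s}_t=\sum_i\phi_i(\frac12-\theta_i)$. For the fleet MCO, each summand in (13) is therefore at least $\Phi_t/2$, and
$$J^{\rm F}\ge\Phi/2.\tag{14}$$
For any one-directional policy, each summand is at most $\Phi_t+\Phi_t/2$, by (11). Thus $J^\circ\le3\Phi/2\le3J^{\rm F}$.

**Step 3: a reference price.** To bound $J^*$, we modify the salvage values so that transfers are unprofitable. Call $\tau_i\gamma_{ti}$ the *bid* of battery $i$, and $\gamma_{ti}/\rho_i$ its *ask*. Each battery's bid is at most its ask.

Let $a^>(\lambda)$ and $a^\ge(\lambda)$ be the sums of $B_i/\tau_i$ over bids $>\lambda$ and $\ge\lambda$. Let $c^<(\lambda)$ and $c^\le(\lambda)$ be the sums of $\rho_iB_i$ over asks $<\lambda$ and $\le\lambda$. Call $\lambda$ *balanced* if
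$$a^>(\lambda)\le2c^\le(\lambda)\qquad\text{and}\qquad c^<(\lambda)\le2a^\ge(\lambda).\tag{15}$$

By monotonicity and one-sided continuity, the first condition holds on a ray $[\lambda^-,\infty)$ and the second on a ray $(-\infty,\lambda^+]$. Here $\lambda^-$ is at least the lowest bid, and $\lambda^+$ is at most the highest ask. Taking limits from outside the rays gives
$$a^\ge(\lambda^-)\ge2c^<(\lambda^-),\qquad c^\le(\lambda^+)\ge2a^>(\lambda^+).\tag{16}$$
In particular, $\lambda^-$ is balanced, so $\lambda^-\le\lambda^+$.

Put $\lambda_T=\gamma$, and let $\lambda_t$ be the balanced price nearest to $\mathbb E_t\lambda_{t+1}$. Define
$$A_{ti}=[\gamma_{ti}-\lambda_t/\tau_i]^+,\qquad C_{ti}=[\rho_i\lambda_t-\gamma_{ti}]^+,\qquad\nu_{ti}=\gamma_{ti}-A_{ti}+C_{ti}.$$
Thus $\nu_{ti}$ is $\gamma_{ti}$ clipped to $[\rho_i\lambda_t,\lambda_t/\tau_i]$. We have $A_{Ti}=C_{Ti}=0$. Also $\nu_{ti}\in[0,\bar\pi]$, because a salvage value is raised only when (15) forces some bid to be at least $\lambda_t$.

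**Step 4: the drift of $\boldsymbol\nu$.** Put $\Gamma_t=\sum_iB_i|\mathsf D\gamma_{ti}|$. By (11), $\mathbb E\sum_t\Gamma_t\le\Phi$.

Choose disjoint sets $I_A,I_C$ of batteries, and a number $n_t\ge0$, as follows.

- If $\mathsf D\lambda_t<0$, then $\lambda_t=\lambda^-$. Let $I_A$ contain the bids $\ge\lambda_t$ and $I_C$ the asks $<\lambda_t$. Put $n_t=c^<(\lambda_t)|\mathsf D\lambda_t|$.
- If $\mathsf D\lambda_t>0$, then $\lambda_t=\lambda^+$. Let $I_A$ contain the bids $>\lambda_t$ and $I_C$ the asks $\le\lambda_t$. Put $n_t=a^>(\lambda_t)\,\mathsf D\lambda_t$.
- If $\mathsf D\lambda_t=0$, use both strict inequalities and put $n_t=0$.

The subgradient inequality for $[\cdot]^+$ gives
$$\mathsf DA_{ti}\ge\mathbb 1_{\{i\in I_A\}}\big(\mathsf D\gamma_{ti}-\mathsf D\lambda_t/\tau_i\big),\qquad\mathsf DC_{ti}\ge\mathbb 1_{\{i\in I_C\}}\big(\rho_i\mathsf D\lambda_t-\mathsf D\gamma_{ti}\big).$$
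Multiply by $B_i$ and sum. Using (16) for the first inequality below, we obtain
$$\sum_iB_i(\mathsf DA_{ti}+\mathsf DC_{ti})\ge n_t-\Gamma_t,\qquad\sum_iB_i\big([\mathsf DA_{ti}]^-+[\mathsf DC_{ti}]^-\big)\le n_t+\Gamma_t .$$

A nonnegative process $Y$ with $Y_T=0$ satisfies $\mathbb E\sum_t\mathsf DY_t\le0$, and hence $\mathbb E\sum_t|\mathsf DY_t|\le2\,\mathbb E\sum_t[\mathsf DY_t]^-$. The first inequality thus gives $\mathbb E\sum_tn_t\le\Phi$. The second then gives
$$\mathbb E\sum_{t,i}B_i|\mathsf D\nu_{ti}|\le\Phi+2(\Phi+\Phi)=5\Phi.\tag{17}$$

**Step 5: the stage gain at $\boldsymbol\nu$.** We claim that every action within the power limits satisfies
$$M_t(\boldsymbol e;\boldsymbol\nu_t)\le(1+2\Delta)\Phi_t.\tag{18}$$
Under $\boldsymbol\nu_t$, all bids are at most $\lambda_t$ and all asks are at least $\lambda_t$. Cancelling equal amounts of charging and discharging cannot lower $M_t$, so we may assume that $\boldsymbol e$ is one-directional. By concavity, $H_t$ is subadditive on arguments of one sign. We may therefore split the batteries into two groups and bound each group separately.

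*Charging.* The batteries with $\nu_{ti}\le\gamma_{ti}$ contribute at most $\Phi_t$. The others have asks below $\lambda_t$ and $\nu_{ti}=\rho_i\lambda_t$. Put $y=\sum\tau_i\rho_ie_i$ over this second group. Since $H_t$ is nonincreasing, the group contributes at most $H_t(y)+\lambda_ty$. With $T_c$ the shortest charging time, (15) gives
$$y\le\frac{c^<(\lambda_t)}{T_c}\le\frac{2a^\ge(\lambda_t)}{T_c}\le2\Delta\sum_{i:\ \tau_i\gamma_{ti}\ge\lambda_t}\bar e_i .$$
So the batteries with original bids at least $\lambda_t$ can absorb $y'=y/(2\Delta)$ within their power limits. Hence $H_t(y')+\lambda_ty'\le\Phi_t$. By concavity, $H_t(y)+\lambda_ty\le2\Delta\Phi_t$.

*Discharging.* The batteries with $\nu_{ti}\ge\gamma_{ti}$ contribute at most $\Phi_t$. The others have original bids above $\lambda_t$. If they discharge $y$ in total, they contribute at most $H_t(-y)-\lambda_ty$. With $T_d$ the shortest discharging time, $\rho_iB_i\le B_i/\tau_i$ and (15) give
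$$y\le\frac{a^>(\lambda_t)}{T_d}\le\frac{2c^\le(\lambda_t)}{T_d}\le2\Delta\sum_{i:\ \gamma_{ti}/\rho_i\le\lambda_t}\underline e_i .$$
The same scaling bounds their contribution by $2\Delta\Phi_t$. This proves (18).

Insert (17), (18) and $|\hat s_{ti}|\le B_i/2$ into (12). With (14), this gives
$$J^*\le(1+2\Delta)\Phi+\tfrac52\Phi\le(4\Delta+7)J^{\rm F}.$$
For a general initial state, the initial terms in (12) and (13) are each at most $\frac12\bar\pi\sum_iB_i$ in absolute value. This gives the last claim. ∎

### F. Proof of Theorem 4

Take $\pi^+=4$, $\pi^-=0$ and $\gamma=2$. Batteries are lossless with unit capacity, and have unit power limits except in (e).

In a given interval, let one device have utility $\lambda d$ and limit $a$, and let all other utilities be zero.

- With $g_t=0$, storage can sell up to $a$ units at price $\lambda$, gaining $\lambda-2$ per unit in (1). Call this $\mathrm{Sell}(a,\lambda)$.
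- With $g_t=a$, storage can buy up to $a$ units at price $\lambda$, gaining $2-\lambda$ per unit. Call this $\mathrm{Buy}(a,\lambda)$.

Any other net exchange is with the grid and loses 2 per unit. Let $G$ be the total volume of such exchanges, and let $\delta>0$ be small.

**(a)** Repeat $n$ times the phases
$$\mathrm{Buy}(1,2),\quad\mathrm{Buy}(\delta,2-\delta),\quad\mathrm{Sell}(1,2+\delta^2),\quad\mathrm{Sell}(\delta^2,3).$$
From an empty battery, the moves $1-\delta,\ \delta,\ -(1-\delta^2),\ -\delta^2$ earn $3\delta^2-\delta^4$ per period. Hence $J^*\ge(n-1)(3\delta^2-\delta^4)$.

A periodic one-segment rule has a fixed desired move in each phase, which is clipped at the SoC limits. In phases 1 and 3, this move is $-1$, $0$ or $1$. There are three cases.

- The move in phase 3 is not $-1$. Phase 2 then buys at most $1+n\delta^2+G$ in total. The gain is at most $n\delta^2+\delta(1+n\delta^2+G)-2G$.
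- The move in phase 3 is $-1$, and the move in phase 1 is $1$. Phases 2 and 4 then gain nothing, and the gain is at most $n\delta^2$.
- The move in phase 3 is $-1$, and the move in phase 1 is not $1$. Phase 4 then gains nothing, and phase 3 sells at most $1+n\delta+G$. The gain is at most $n\delta^2+\delta^2(1+n\delta+G)-2G$.

In all cases the gain is at most $n\delta^2(1+\delta)+1$. Choose $\delta$ small and then $n$ large.

**(b)** Use $\mathrm{Buy}(1,2)$, $\mathrm{Sell}(1,2+m\delta)$, $\mathrm{Sell}(\delta,3)$. Then $J^*\ge m\delta(1-\delta)+\delta$. In the second interval, a rule either stays put or moves to a grid point. If it moves to $0$, it gains at most $m\delta$ there and nothing afterward. Otherwise it gains at most $(m-1)\delta+\delta$ in total. Let $\delta\to0$.

**(c)** Use $\mathrm{Sell}(1,11/4)$, followed by $m$ copies of $\mathrm{Sell}(1/(2m),3)$. Then $J^*=1/2$. For $t\ge1$, backward induction shows that $v_t$ has slopes in $[0,1]$, that $v_t(0)=0$, and that
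$$v_t(b_j)=\frac1{2m}+\frac{v_{t+1}(b_j)+v_{t+1}(b_{j-1})}2,\qquad j\ge1.$$
Thus $v_1(b_j)=\mathbb E\min\{j,Y\}/m$, where $Y$ is binomial with parameters $m$ and $1/2$. The slope of $v_1$ on segment $j$ is $\Pr(Y\ge j)$.

Put $k=\lfloor\sqrt m/4\rfloor$. Every atom of $Y$ is at most $1/\sqrt m$. So the $k$ segments just below $B/2$ have slopes less than $1/2+k/\sqrt m\le3/4$. MCO($m$) sells them in the first interval, gaining $3/4$ per unit instead of $1$. Hence $J^m\le1/2-k/(4m)$.

**(d)** Use $\mathrm{Buy}(1,5/2)$ and then $\mathrm{Sell}(1/(2m),3)$. We have $J^*\ge1/(4m)$. In the first interval, a rule buys either nothing or at least $1/m$. In the former case it gains nothing. In the latter it loses at least $1/(2m)$ and recovers at most $1/(2m)$.

**(e)** Let $(\bar e_1,\underline e_1)=(1,1/\Delta)$ and $(\bar e_2,\underline e_2)=(1/\Delta,1)$. Repeat $n$ times the following period: $\mathrm{Buy}(1,2)$, then $\Delta$ intervals with no generation or utility, then $\mathrm{Sell}(1,3)$.

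Filling battery 1, transferring until battery 2 is full, and selling one unit gives $J^*\ge n$. Without transfers, battery 1 sells at most $n/\Delta$ at price 3, and battery 2 at most $1+n/\Delta+G$. Hence $J^\circ\le1+2n/\Delta$. Take $n$ large. ∎
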